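# A short consistency proof for dual Monte Carlo upper bounds on Bermudan options with bounded payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the dual estimate of the price of a Bermudan option that is computed from estimated continuation values by nested Monte Carlo. Kohler (2009) showed that it is consistent for every Markov process if the payoffs are bounded, the estimated continuation values are bounded and $L_2$-consistent, and the sample sizes grow suitably. We derive this theorem from a deterministic inequality and the variance of a sample mean. The proof uses neither the duality theorem nor any martingale or exponential inequality. It gives an explicit mean square error bound and needs no relation between the inner and outer sample sizes. We assume that the continuation value assigned to the final date does not exceed the final payoff. This condition is implicit in the original setting, and an example shows that it cannot be omitted.

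*AMS classification:* Primary 91G60, 60G40; secondary 65C05.

*Key words and phrases:* Bermudan options, consistency, dual method, dynamic programming, nested Monte Carlo.

## 1 Introduction

Options with early exercise rights on several assets are usually priced by simulation. If exercise is possible at the dates $0,\dots,T$, the quantity to be computed is

$$V_0=\sup_{\tau\in\mathcal T(0,\dots,T)}\mathbf E\{f_\tau(X_\tau)\}. \tag{1}$$

Throughout, $X_0,\dots,X_T$ is a Markov process in $\mathbb R^d$, the discounted payoffs $f_t:\mathbb R^d\to[-L,L]$ are measurable, and $\mathcal T(t,\dots,T)$ denotes the stopping times of the process with values in $\{t,\dots,T\}$.

For $t<T$ the continuation value is

$$q_t(x)=\sup_{\tau\in\mathcal T(t+1,\dots,T)}\mathbf E\{f_\tau(X_\tau)\mid X_t=x\},$$

of which we fix a measurable version with values in $[-L,L]$. Since (1) allows no continuation after $T$, the value $q_T$ is a convention. We let it be any constant in $[-L,L]$ such that

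$$q_T\le f_T(X_T)\quad\text{a.s.} \tag{2}$$

The usual choice $q_T=0$ is admissible for a nonnegative final payoff, and $q_T=-L$ is always admissible. With $v_t=\max\{f_t,q_t\}$, the dynamic programming equations of optimal stopping read

$$q_{t-1}(X_{t-1})=\mathbf E\{v_t(X_t)\mid X_{t-1}\}\quad\text{a.s.}\quad(t=1,\dots,T),\qquad V_0=\mathbf E\{v_0(X_0)\} \tag{3}$$

(cf., e.g., Chow, Robbins and Siegmund (1971) or Shiryayev (1978)). They are the only fact about optimal stopping used in our proof.

Rogers (2002) and Haugh and Kogan (2004) showed that $\mathbf E\{\max_t(f_t(X_t)-M_t)\}\ge V_0$ for every martingale $M$ starting at zero, and that

$$V_0=\mathbf E\Big\{\max_{t=0,\dots,T}\big(f_t(X_t)-M_t^*\big)\Big\},\qquad M_t^*=\sum_{s=1}^t\big(v_s(X_s)-\mathbf E\{v_s(X_s)\mid X_{s-1}\}\big). \tag{4}$$

This duality theorem suggests an algorithm. One estimates $q_t$ by regression, replaces each conditional expectation by a mean of $l_n$ nested samples, and averages over $n_M$ paths.

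Kohler (2009) proved that the result converges to $V_0$ in probability if the regression estimates are bounded and $L_2$-consistent, $n_M\to\infty$ and $l_n/\log n_M\to\infty$. His proof has six steps. It starts from (4), compares the simulated martingale with $M^*$, and applies Hoeffding's inequality three times, twice together with a union bound over the paths. Kohler, Krzyżak and Walk (2008) established universal consistency for a modified estimate with fewer nested samples.

The error due to nested simulation was studied by Chen and Glasserman (2007) and by Belomestny, Schoenmakers and Dickmann (2013). Belomestny, Häfner and Urusov (2018, Theorem 2.1) bounded the mean square distance between the nested estimate and the exact dual bound belonging to given approximations of the $v_t$. They use the almost sure form of (4), namely $\max_t(f_t(X_t)-M^*_t)=v_0(X_0)$. Schoenmakers, Zhang and Huang (2013) analyzed this property with a backward recursion for the pathwise maximum. From that recursion Ye and Wong (2025, Lemma 2.4) obtained an inequality comparing the maxima for two martingales.

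The shortest proof of Kohler's theorem that we can assemble from the literature therefore has three parts: the duality theorem, a comparison of two martingales, and a bound on the sampling error. In this article the first two parts are replaced by one induction, which is no longer than the comparison alone. We compare the dual estimate with the plain regression estimate of the price, and $M^*$ never appears. At each date the algorithm has two approximations of the same continuation value, one from regression and one from nested simulation. On every path, the two price estimates differ by at most the sum of the discrepancies between these approximations. This holds however poor the approximations are.

The tools are not new. The recursion is that of Schoenmakers, Zhang and Huang (2013), and we propagate errors through it as Ye and Wong (2025) do. The idea of relating the dual bound to the approximate initial value and one-step errors goes back to Haugh and Kogan (2004), who used it with exact conditional expectations to estimate the duality gap. Treating nested averages by Minkowski's inequality is standard (cf., e.g., Rainforth et al. (2016, Appendix B)). Our contribution is the observation that the two-sided pathwise inequality (10) below yields the consistency theorem without duality.

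Section 2 describes the estimate and Section 3 states the theorem. Section 4 examines its assumptions in three examples. The proof is in Section 5, and Section 6 concludes.

## 2 Definition of the estimate

The estimate is that of Kohler (2009, Section 2), where $q_T=0$. We only renumber the paths.

Let $\mathcal D_n$ be training data, for instance $n_q$ simulated paths. For $t<T$ let $\hat q_{n,t}(x)$ be an estimate of $q_t(x)$ that is a measurable function of $x$ and $\mathcal D_n$. Its construction plays no role here. Put

$$\hat q_{n,T}=q_T\qquad\text{and}\qquad \hat v_{n,t}=\max\{f_t,\hat q_{n,t}\}\quad(t=0,\dots,T).$$

Independently of $\mathcal D_n$, simulate $n_M$ independent copies $(X_{t,i})_{t=0,\dots,T}$, $i=1,\dots,n_M$, of the Markov process. Then, for each $i$ and each $t\ge1$, simulate nested samples $X_{t,i}^{(1)},\dots,X_{t,i}^{(l_n)}$. Given $X_{t-1,i}$, they are independent of each other and of everything simulated before, and each has the conditional distribution of $X_{t,i}$. In particular, every $X_{t,i}$ and every $X_{t,i}^{(j)}$ is independent of $\mathcal D_n$ and has the distribution $\mathbf P_{X_t}$ of $X_t$.

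Set $\hat M_{0,i}=0$ and, for $t=1,\dots,T$,

$$Q_{t,i}=\frac1{l_n}\sum_{j=1}^{l_n}\hat v_{n,t}(X_{t,i}^{(j)}),\qquad \hat M_{t,i}=\sum_{s=1}^t\big(\hat v_{n,s}(X_{s,i})-Q_{s,i}\big).$$

The dual estimate of the price is

$$\hat V_0=\frac1{n_M}\sum_{i=1}^{n_M}\ \max_{t=0,\dots,T}\big(f_t(X_{t,i})-\hat M_{t,i}\big). \tag{5}$$

## 3 Main theorem

We write $\|Z\|=(\mathbf E\{Z^2\})^{1/2}$ and

$$\varepsilon_{n,t}=\Big(\mathbf E\int|\hat q_{n,t}(x)-q_t(x)|^2\,\mathbf P_{X_t}(dx)\Big)^{1/2}.$$

Note that $\varepsilon_{n,T}=0$.

**Theorem 1** *Consider an arbitrary Markov process $X_0,\dots,X_T$ in $\mathbb R^d$. Suppose that $|f_t|\le L$ and $|\hat q_{n,t}|\le L$ for all $t$, and that $q_T$ satisfies (2). Then the estimate (5) satisfies*

$$\|\hat V_0-V_0\|\le 2\sum_{t=0}^{T-1}\varepsilon_{n,t}+\frac{TL}{\sqrt{l_n}}+\frac{L}{\sqrt{n_M}}. \tag{6}$$

*If moreover, as $n\to\infty$,*

$$\int|\hat q_{n,t}(x)-q_t(x)|^2\,\mathbf P_{X_t}(dx)\to0\quad\text{in probability}\qquad(t=0,\dots,T-1) \tag{7}$$

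*and*

$$n_M\to\infty,\qquad l_n\to\infty, \tag{8}$$

*then $\hat V_0\to V_0$ in mean square, and hence in probability.*

**Remark 1.** This contains Theorem 1 of Kohler (2009). His conditions $n_M\to\infty$ and $l_n/\log n_M\to\infty$ imply (8). Condition (2) is not listed in his theorem, but it follows from his standing equation (4), which is the recursion in our (3) with $q_T=0$. Indeed, $q_{T-1}(X_{T-1})=\mathbf E\{f_T(X_T)\mid X_{T-1}\}$ by definition. So the recursion at the last date forces the nonnegative variable $v_T(X_T)-f_T(X_T)$ to have mean zero, which is (2). Without (2) the assertion is false, as Example 3 shows.

Assumption (7) is known to hold for several nonparametric estimates. Suppose that the process takes values in a cube $[-A,A]^d$, that $|f_t|\le L$, and that $f_T\ge0=q_T$. As recorded in Kohler (2009, Section 3), the following estimates are then bounded by $L$ and satisfy (7) when $n_q\to\infty$:

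- the least squares splines of Egloff, Kohler and Todorovic (2007, Theorem 4.1);
- the neural networks of Kohler, Krzyżak and Todorovic (2006, Corollary 1);
- the smoothing splines of Kohler (2008, Theorem 1).

These results are needed only for the following corollary.

**Corollary 1** *Suppose that the Markov process takes values in $[-A,A]^d$, that $|f_t|\le L$ and $f_T\ge0=q_T$, and that one of these three estimates is used. If $n_q$, $n_M$ and $l_n$ tend to infinity, then $\hat V_0\to V_0$ in mean square.*

**Proof.** The quoted results give (7), so Theorem 1 applies. □

## 4 Examples

We show that neither part of (8), nor (2), can be dropped from the consistency statement. In all three examples $d=T=1$, $L=2$ and $q_1=0$. The payoffs are $f_0(x)=f_1(x)=x$ on $[-2,2]$ and zero elsewhere. We take $\hat q_{n,0}=q_0$, so that (7) holds. In each case $0\le\hat V_0\le2$, so convergence in probability to $V_0$ implies $\mathbf E\hat V_0\to V_0$.

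**Example 1.** Let $X_0=1$ and let $X_1$ be uniform on $\{0,2\}$. Then $V_0=1$. The $i$-th maximum in (5) is $\max\{1,Q_{1,i}\}$, which equals $2$ with probability $2^{-l_n}$. Thus $\mathbf E\hat V_0\ge1+2^{-l_n}$, and consistency requires $l_n\to\infty$.

**Example 2.** Let $X_0=X_1$ be uniform on $\{0,2\}$. Then $V_0=1$, and $\hat V_0$ is the mean of the $X_{0,i}$. It vanishes with probability $2^{-n_M}$, so consistency requires $n_M\to\infty$.

**Example 3.** Let $X_0=0$ and let $X_1$ be uniform on $\{-2,2\}$. Then $V_0=0$ and (2) fails. The $i$-th maximum in (5) is $Q_{1,i}$ if $X_{1,i}=2$, and it is $\max\{0,Q_{1,i}-2\}=0$ otherwise. Since $Q_{1,i}$ has mean $1$ and is independent of $X_{1,i}$, we get $\mathbf E\hat V_0=1/2$ for all sample sizes. So the estimate is inconsistent. By Theorem 1, the choice $q_1=-2$ restores consistency under (8).

## 5 Proof of Theorem 1

Both steps use the elementary inequality

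$$|\max\{a,b\}-\max\{a,c\}|\le|b-c|\qquad(a,b,c\in\mathbb R). \tag{9}$$

*In the first step* we show that almost surely, for every $i$,

$$\Big|\max_{t=0,\dots,T}\big(f_t(X_{t,i})-\hat M_{t,i}\big)-\hat v_{n,0}(X_{0,i})\Big|\le\sum_{t=1}^T\big|Q_{t,i}-\hat q_{n,t-1}(X_{t-1,i})\big|. \tag{10}$$

Omit the indices $i$ and $n$, and put $U_t=\max_{r=t,\dots,T}\big(f_r(X_r)-\hat M_r+\hat M_t\big)$. Separating the term $r=t-1$ in $U_{t-1}$ gives the first of the following equations, and the second is the definition of $\hat v_{t-1}$:

$$\begin{aligned}
U_{t-1}&=\max\big\{f_{t-1}(X_{t-1}),\ Q_t+U_t-\hat v_t(X_t)\big\},\\
\hat v_{t-1}(X_{t-1})&=\max\big\{f_{t-1}(X_{t-1}),\ \hat q_{t-1}(X_{t-1})\big\}.
\end{aligned}$$

By (9),

$$|U_{t-1}-\hat v_{t-1}(X_{t-1})|\le|U_t-\hat v_t(X_t)|+|Q_t-\hat q_{t-1}(X_{t-1})|.$$

Since $U_T=f_T(X_T)=\hat v_T(X_T)$ by (2), summing over $t=1,\dots,T$ gives (10).

*In the second step* we take norms. If $\xi$ has distribution $\mathbf P_{X_t}$ and is independent of $\mathcal D_n$, then (9) and Fubini's theorem give

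$$\|\hat v_{n,t}(\xi)-v_t(\xi)\|\le\|\hat q_{n,t}(\xi)-q_t(\xi)\|=\varepsilon_{n,t}.$$

This applies to every $X_{t,i}$ and $X_{t,i}^{(j)}$. Hence, by the triangle inequality,

$$\big\|Q_{t,i}-\hat q_{n,t-1}(X_{t-1,i})\big\|\le\varepsilon_{n,t}+\varepsilon_{n,t-1}+\Big\|\frac1{l_n}\sum_{j=1}^{l_n}v_t(X_{t,i}^{(j)})-q_{t-1}(X_{t-1,i})\Big\|, \tag{11}$$

$$\Big\|\frac1{n_M}\sum_{i=1}^{n_M}\hat v_{n,0}(X_{0,i})-V_0\Big\|\le\varepsilon_{n,0}+\Big\|\frac1{n_M}\sum_{i=1}^{n_M}v_0(X_{0,i})-V_0\Big\|. \tag{12}$$

The mean of $m$ independent variables with values in $[-L,L]$ has variance at most $L^2/m$. Given $X_{t-1,i}$, the variables $v_t(X_{t,i}^{(j)})$ are independent, and by (3) their expectation is $q_{t-1}(X_{t-1,i})$. So the last norm in (11) is at most $L/\sqrt{l_n}$. Likewise, the $v_0(X_{0,i})$ are independent with expectation $V_0$, so the last norm in (12) is at most $L/\sqrt{n_M}$.

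Averaging (10) over $i$ and inserting (11) and (12), we obtain

$$\|\hat V_0-V_0\|\le\sum_{t=1}^T\Big(\varepsilon_{n,t}+\varepsilon_{n,t-1}+\frac L{\sqrt{l_n}}\Big)+\varepsilon_{n,0}+\frac L{\sqrt{n_M}}.$$

This is (6), because $\varepsilon_{n,T}=0$. The integrals in (7) are at most $4L^2$, so (7) implies $\varepsilon_{n,t}\to0$ by bounded convergence. Under (7) and (8) the right-hand side of (6) therefore tends to zero. □

**Remark 2.** If (2) fails, the two sides of the first equation in (4) may differ, and Kohler's argument shows convergence to the right-hand side. This statement also holds under (7) and (8). Replacing $\hat M$ by $M^*$ changes the $i$-th maximum in (5) by at most

$$\sum_{t=1}^T\Big(|\hat v_{n,t}(X_{t,i})-v_t(X_{t,i})|+\big|Q_{t,i}-\mathbf E\{v_t(X_{t,i})\mid X_{t-1,i}\}\big|\Big).$$

As in the second step, this has norm at most $\sum_{t=1}^T(2\varepsilon_{n,t}+L/\sqrt{l_n})$, which tends to zero. The maxima formed with $M^*$ are bounded, independent and identically distributed, so their mean converges to their expectation.

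## 6 Conclusion

Under the terminal convention (2), the dual estimate differs from the regression estimate of the price by at most the accumulated discrepancy between nested means and estimated continuation values, averaged over the paths. For bounded payoffs and bounded $L_2$-consistent regression estimates, consistency then follows from the dynamic programming equations and the variance of a sample mean. Under these assumptions, the sample sizes guarantee consistency for all Markov processes and payoffs exactly when both $n_M$ and $l_n$ tend to infinity.
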